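\documentclass[citeauthoryear]{llncs}
\usepackage{amsmath,amssymb}
\spnewtheorem{clm}{Claim}{\bfseries}{\itshape}
\newcommand{\A}{\mathcal{A}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\OPTd}{\mathrm{OPT}^{\downarrow}}
\newcommand{\val}{\mathrm{val}}

\begin{document}

\title{Budget Over-Reporting and Deterministic Mechanisms:
A Tight Factor of $e$ for One Buyer with an Independent Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We consider deterministic mechanisms for one player with a multidimensional
private valuation and a private hard budget. Mu'alem (2014) gave a
no-negative-cycle condition that is necessary for implementability, and
sufficient if the budget cannot be over-reported. We determine how far the
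condition is from being sufficient when over-reporting is possible. For any
budget distribution, a social choice function that satisfies it can be replaced
by a lottery over implementable functions which, for every valuation, selects
each outcome with at least $1/e$ of its original probability. We construct
examples showing that $1/e$ cannot be improved.

We apply this to a seller with production costs who faces one buyer whose budget
is independent of her valuation. Preventing over-reporting multiplies the
optimal profit by at most $e$, and this is tight for every atomless budget
distribution. Without production costs, the worst-case factor is greater than
$6/5$ and at most $2$.
\end{abstract}

\section{Introduction}

Private budgets are much easier to handle if players cannot overstate them. A
player can imitate another only if she can afford the resulting payment, so in
general the set of incentive constraints depends on the payments being designed.
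Ruling out over-reports removes this dependence. Che and Gale (2000) do so with
a cash bond. Bhattacharya et al.\ (2010) do so by occasionally collecting the
whole reported budget, and Devanur and Weinberg (2017) characterize the optimal
sale of one good in the resulting model. A seller who posts ordinary prices has
neither device.

The same distinction appears in the theory of implementability. Without budgets,
Rochet (1987) showed that a social choice function is implementable exactly when
an associated graph has no negative cycle. Mu'alem (2014) defined such a graph
for private budgets, and Carbajal and Mu'alem (2020) developed the approach for
multi-item sales. The absence of negative cycles remains necessary, and it is
sufficient when over-reporting is impossible. An example in Mu'alem (2014) shows
that it is not sufficient in general. The example does not say whether a
function that passes the test is nearly implementable or very far from it.

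For a single good, the effect of over-reporting on revenue is tied to the
dependence between value and budget. Che and Gale (2000) show, under their
distributional assumptions, that a bond is worthless if the two are positively
affiliated. Carbajal and Mu'alem (2026) show that its value can be unbounded
under negative correlation. For several goods, Cheng et al.\ (2018) give
constant-factor approximations for an additive buyer with independent item
values, when the budget is independent of the values and has a monotone hazard
rate. We are not aware of an earlier constant bound on the value of preventing
over-reports that allows arbitrary multidimensional valuations and an arbitrary
independent budget. Such a bound cannot come from a comparison with publicly
known budgets, which can yield unboundedly more revenue even for one good (see
Chawla et al., 2011).

In this paper we show that the gap between the cycle condition and
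implementability is exactly a factor of $e$. Fix one player and a distribution
of her budget. Every mechanism that is truthful without over-reporting can be
turned into a random price list under which, for each valuation, every trade
keeps at least $1/e$ of its probability (Theorem~\ref{thm:upper}). No
distribution over valuations is used. Conversely, for every larger constant
there is a function with no negative cycle for which that constant cannot be
reached, whatever prices are charged (Theorem~\ref{thm:lower}).

The same constant governs profit. For a buyer whose budget is independent of her
valuation, cash bonds raise the profit of deterministic mechanisms by a factor
of at most $e$, and so do randomized payments. With production costs the bound
is tight for \emph{every} atomless budget distribution, even the uniform
distribution on $[1,1+\epsilon]$ (Theorem~\ref{thm:profit} and
Corollary~\ref{cor:random}). Thus it can be valuable to verify a budget that
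carries no information about the valuation. With one good this never happens.

Mechanisms are deterministic throughout, as in Mu'alem (2014), unless we say
otherwise. Our lower bounds cover lotteries over truthful mechanisms. They do
not cover mechanisms that randomize the outcome and are truthful only in
expectation. For zero production costs we place the worst-case factor in
$(6/5,2]$ and leave its exact value open.

\subsection{Organization of this paper}
Section~\ref{sec:warm} sets up the model and treats a single good.
Section~\ref{sec:impl} states the matching bounds for implementability.
Section~\ref{sec:profit} treats profit and revenue, and derives a bound of $e+1$
for independent unit-demand bidders. Section~\ref{sec:ex} gives two examples.
The longer proofs are in the Appendix.

\section{Warm-up: Selling a Single Good}\label{sec:warm}

\subsection{The Model}
There is one player and a finite set $\A$ of outcomes. Her valuation $v$ lies in
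a Borel set $\V\subseteq\R_+^{\A}$. Her budget $B$ lies in a closed set
$\B\subseteq[0,\infty)$ with least element $b_{\min}$. Her utility for outcome
$a$ at price $x$ is $v(a)-x$ if $x\le B$, and $-\infty$ otherwise.

A \emph{mechanism} $M=(f,p)$ consists of a social choice function
$f:\V\times\B\to\A$ and a payment function $p$ with
\[
0\le p(v,B)\le\min\{v(f(v,B)),\,B\}.
\]
These inequalities are no positive transfers, individual rationality (IR) and
budget feasibility. All functions are assumed Borel.

\begin{definition}
A mechanism is {\rm incentive compatible (IC)} if
\begin{equation}\label{eq:ic}
v(f(v,B))-p(v,B)\ \ge\ v(f(v',B'))-p(v',B')
\end{equation}
whenever $p(v',B')\le B$. It is {\rm downward IC} if (\ref{eq:ic}) holds
whenever $B'\le B$. A function $f$ is {\rm implementable} if $(f,p)$ is IC for
some $p$.
\end{definition}

Downward IC is truthfulness when over-reporting is impossible. Every IC
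mechanism is downward IC.

A \emph{selling instance} has a null outcome $o$ with $v(o)=0$ for all $v$, a
production cost $c:\A\to\R_+$ with $c(o)=0$, and \emph{independent} random $v$
and $B$. The values of different outcomes may be arbitrarily correlated. The
seller's profit is $p(v,B)-c(f(v,B))$. We write $\OPT$ and $\OPTd$ for the
suprema of the expected profit over IC and over downward IC mechanisms,
respectively.

\subsection{Mechanisms as Prices}
A \emph{price list} is a vector $x\in[0,\infty]^{\A}$. If every type can afford
some outcome of nonnegative utility, then letting each type choose a best
affordable outcome gives an IC mechanism, however ties are broken. Conversely,
every IC mechanism has this form. Indeed, two types who receive the same outcome
pay the same amount, since the one who paid more could afford to imitate the
other. This is the taxation principle for budgets (Borgs et al., 2005).

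In a downward IC mechanism the price list may depend on the budget. Put
\[
P_a(B)=\inf\{p(v,B')\mid v\in\V,\ B'\le B,\ f(v,B')=a\},
\qquad \inf\emptyset=\infty .
\]

\begin{lemma}\label{lem:prices}
If $(f,p)$ is downward IC, then:
\begin{enumerate}
\item Each $P_a$ is nonincreasing, and $P_a(B)\le B$ whenever $P_a(B)$ is finite.
\item If $f(v,B)=a$, then $p(v,B)=P_a(B)$ and $a$ maximizes $v(a')-P_{a'}(B)$
over $a'\in\A$.
\end{enumerate}
Conversely, take nonnegative functions with property 1 for which this maximum is
always nonnegative. Selling each type a maximizer at its price is a downward IC
mechanism.
\end{lemma}

\begin{proof}
Property 1 follows from the definition and budget feasibility. Taking suprema in
(\ref{eq:ic}) gives $v(a)-p(v,B)\ge v(a')-P_{a'}(B)$ for every $a'$. Together
with $P_a(B)\le p(v,B)$, this is property 2. For the converse, reporting a lower
budget can only raise prices.\qed
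\end{proof}

\subsection{No Gain with One Good}

\begin{proposition}\label{prop:one}
In a selling instance with $\A=\{o,a\}$ we have $\OPTd=\OPT$.
\end{proposition}

\begin{proof}
Take a downward IC mechanism. Let $U=\{B\mid P_a(B)<\infty\}$ and
$\psi(x)=(x-c(a))_+\Pr[v(a)\ge x]$. If $U$ is empty the profit is zero.
Otherwise the expected profit is at most $\Pr[U]\sup_{B\in U}\psi(P_a(B))$. For
$B,B'\in U$ we have $P_a(B)\le P_a(\min\{B,B'\})\le B'$, so every budget in $U$
can afford $P_a(B)$. Posting this price, or selling nothing if it is below cost,
earns at least $\Pr[U]\,\psi(P_a(B))$.\qed
\end{proof}

\section{The Gap between the Cycle Condition and Implementability}
\label{sec:impl}

We first recall the graph of Mu'alem (2014). For an onto function $f$ let
\begin{align*}
\beta(a)&=\inf\{B\mid f(v,B)=a \text{ for some } v\},\\
\theta(a)&=\inf\{\min\{B,v(a)\}\mid f(v,B)=a\},\\
\delta(a,a')&=\inf\{v(a)-v(a')\mid f(v,B)=a,\ B\ge\beta(a')\}.
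\end{align*}
The graph $G_{f,\B}$ is the complete directed graph on $\A$ in which the arc
$(a,a')$ has length $\min\{\delta(a,a'),\theta(a)\}$.

\begin{proposition}[Mu'alem, 2014]\label{prop:mu}
If $f$ is implementable, then $G_{f,\B}$ has no negative cycle. If $G_{f,\B}$
has no negative cycle, then $(f,p)$ is downward IC for some $p$ that depends
only on the outcome.
\end{proposition}

To check the condition in our constructions we use the following form of her
necessity argument.

\begin{lemma}\label{lem:graph}
Let $(f,p)$ be downward IC, with $f$ onto. Suppose that the payment is a function
$p_a$ of the outcome and that each infimum $\beta(a)$ is attained. Then
$G_{f,\B}$ has no negative cycle.
\end{lemma}

\begin{proof}
A type with $B\ge\beta(a')$ can obtain $a'$ without over-reporting, so
$\delta(a,a')\ge p_a-p_{a'}$. Also $\theta(a)\ge p_a\ge p_a-p_{a'}$. These lower
bounds on the arc lengths sum to zero around any cycle.\qed
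\end{proof}

\subsection{Matching Upper and Lower Bounds}
Let $B$ have distribution $F$ on $\B$. A \emph{lottery} over mechanisms, or over
social choice functions, is drawn independently of the player's type.
Probabilities below are over both the lottery and $B$.

\begin{definition}
A function $f$ is {\rm $\lambda$-implementable under $F$} if there is a lottery
over implementable functions $g$ such that
\[
\Pr[g(v,B)=a]\ \ge\ \lambda\Pr[f(v,B)=a]
\qquad\text{for all } v\in\V,\ a\in\A .
\]
\end{definition}

The definition compares distributions of outcomes, valuation by valuation. It
does not require $g$ and $f$ to agree at the same budget. Our positive result
preserves the prices as well as the outcomes.

\begin{theorem}\label{thm:upper}
For every downward IC mechanism $M$ and every $F$ there is a lottery over IC
mechanisms $M'$ such that
\[
\E\,h(M'(v,B))\ \ge\ \frac1e\,\E\,h(M(v,B))
\]
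for every $v\in\V$ and every $h:\A\times\R_+\to\R_+$. In particular, if
$G_{f,\B}$ has no negative cycle, then $f$ is $1/e$-implementable under every $F$.
\end{theorem}

\begin{theorem}\label{thm:lower}
For every $\lambda>1/e$ there are finite sets $\A,\V,\B$, a distribution $F$,
and a function $f$ such that $G_{f,\B}$ has no negative cycle and $f$ is not
$\lambda$-implementable under $F$.
\end{theorem}

The difficulty lies in cheap offers that are reserved for rich players. Once
such an offer is posted, poorer players can take it too, and they abandon the
trades intended for them. To prove Theorem~\ref{thm:upper} we cut the price axis
into random bands. In each band we post the offers made to one reference budget,
and the reference budget rises from band to band. A player whose budget lies in
a band then sees nothing better than what its reference budget was offered.

For Theorem~\ref{thm:lower} we build instances in which every IC mechanism must
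behave essentially in this way: it serves one reference budget at each budget
level, and this reference budget is nondecreasing. An explicit system of weights
(Lemma~\ref{lem:weights}) shows that no such rule does better than $1/e$ in the
limit.

\section{Profit and Revenue with Independent Budgets}\label{sec:profit}

\subsection{The Value of Preventing Over-Reporting}

\begin{theorem}\label{thm:profit}
\begin{enumerate}
\item Every selling instance satisfies $\OPTd\le e\cdot\OPT$.
\item For every atomless $F$ on $\B=[0,\infty)$ and every $\gamma<e$, there is a
selling instance with budget distribution $F$ and finitely many valuations in
which a downward IC mechanism $(f,p)$ earns more than $\gamma\cdot\OPT$. This
mechanism has one positive price for each non-null outcome, and $G_{f,\B}$ has
no negative cycle.
\end{enumerate}
\end{theorem}

The theorem also measures the value of the randomized payments of Bhattacharya
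et al.\ (2010).

\begin{corollary}\label{cor:random}
Allow the payment, but not the outcome, to be random, with values between zero
and the reported budget. Require IR, and truthfulness against all misreports, in
expectation. In every selling instance such a mechanism earns at most
$e\cdot\OPT$. For each atomless $F$, the constant $e$ is best possible.
\end{corollary}

\begin{proof}
Under-reporting is always affordable. Hence replacing each payment by its
expectation gives a downward IC mechanism, and part 1 applies. For tightness,
take the mechanism of part 2. When a non-null outcome is sold, charge the
reported budget $B$ with probability $p(v,B)/B>0$, and otherwise charge nothing.
An over-report now yields either the null outcome or utility $-\infty$.\qed
\end{proof}

\subsection{Zero Production Costs}
If only revenue matters, a player who switches to a more expensive offer does no
harm. This gives a better constant, so costs are essential to part 2 of
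Theorem~\ref{thm:profit}.

\begin{theorem}\label{thm:rev}
For every downward IC mechanism $(f,p)$ and every $F$ there is a lottery over IC
mechanisms $(f',p')$ such that
\[
\Pr[p'(v,B)\ge t]\ \ge\ \tfrac12\Pr[p(v,B)\ge t]
\qquad\text{for all } v\in\V,\ t>0 .
\]
In particular, $\OPTd\le2\cdot\OPT$ in every selling instance with zero costs.
\end{theorem}

Example~\ref{ex:rev} shows that the factor $2$ in the last statement cannot be
lowered to $6/5$.

\subsection{Several Bidders}
Costs also arise as opportunity costs when bidders compete. Suppose there are
finitely many distinct items, with one copy of each and no production costs.
Each bidder receives at most one item and values only what she receives. An
auction is IC (downward IC) if each bidder faces an IC (downward IC) mechanism
for all fixed reports of the others.

\begin{corollary}\label{cor:many}
Suppose that the bidders' valuation vectors and budgets are mutually independent
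and have finite supports. For every downward IC auction there is a deterministic
IC auction, which offers price lists to the bidders in turn, with at least
$1/(e+1)$ of its expected revenue.
\end{corollary}

We do not claim that $e+1$ is tight.

\section{Examples}\label{sec:ex}

\begin{example}\label{ex:rev}
{\rm
We show that a gap exists without production costs. Let the budgets be
$b_q=2^{(q-1)/(k-1)}$ for $q=1,\dots,k$, with $\Pr[B\ge b_q]=1/b_q$. Their mean
$m\le2$ tends to $1+\ln2$ as $k\to\infty$. The non-null outcomes are
$a_1,\dots,a_k,z$. With probability $1/(N+1)$ the valuation is $v$, where
\[
v(a_q)=2b_q\ \ (q<k),\qquad v(z)=5,\qquad v(a_k)=8 .
\]
Otherwise it is $v'$, which values $z$ at $(m-1)/N$ and everything else at zero.
We multiply all expected revenues by $N+1$.

Offer $o$ for free, offer $a_q$ at price $b_q$ to budgets of at least $b_q$, and
offer $z$ at price $(m-1)/N$ to the budget $2$ only. Then $v$ always spends her
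whole budget, and $v'$ buys $z$ with probability $1/2$. This downward IC
mechanism earns $m+(m-1)/2$.

Now consider any price list. If $z$ costs more than $(m-1)/N$, only $v$ pays,
and the revenue is at most $m$. Otherwise $v$ gets utility at least $4$ from
$z$, so she buys $z$ or $a_k$. Since $x\Pr[B\ge x]\le1$ for all $x$, the revenue
is at most $(m-1)+1+1/N$. As $N\to\infty$, the resulting lower bound on
$\OPTd/\OPT$ tends to $(3m-1)/(2m)$. This equals $7/6$ for $k=2$, with three
goods, and tends to $(2+3\ln2)/(2+2\ln2)>6/5$ as $k\to\infty$.
}
\end{example}

\begin{example}\label{ex:dep}
{\rm
Independence cannot be dropped, as Carbajal and Mu'alem (2026) show in a model
with lotteries. Here is a deterministic illustration. There is one good $a$, and
$(v(a),B)=(2^{-i},i)$ with probability $2^i/C$ for $i=1,\dots,k$, where $C$
normalizes. The prices $P_a(i)=2^{-i}$ and $P_o=0$, with ties broken toward a
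sale, earn $k/C$. Any single price earns less than $2/C$.

For $k\ge3$ this downward IC mechanism, on the product of the two supports, has
$\delta(o,a)\le-1/4$ and $\delta(a,o)\le1/8$. Its graph therefore has a negative
cycle. So the converse of the second statement of Proposition~\ref{prop:mu}
fails when payments may depend on the reported budget. Our upper bounds cover
such mechanisms too.
}
\end{example}

\section{Appendix: Proofs}

We use the following notation for the upper bounds. Let $S(x)=\Pr[B\ge x]$, with
$S(\infty)=0$. Define
\[
Q(\ell)=\max\{x\mid S(x)\ge\ell\}\quad(0<\ell<1),
\qquad Q(\ell)=b_{\min}\quad(\ell\ge1).
\]
The maximum exists by left continuity of $S$, and it lies in the support of $F$.
Thus $Q$ is a nonincreasing map into $\B$, and
\begin{equation}\label{eq:quant}
Q(\ell)\ge x\iff \ell\le S(x)\qquad(0<\ell<1).
\end{equation}
Hence $Q(\ell)$ has distribution $F$ when $\ell$ is uniform on $(0,1)$. Moreover
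$S(Q(\ell))\ge\ell$ on $(0,1)$, which gives
\begin{equation}\label{eq:super}
\Pr[S(B)\le s]\le s\qquad(s\ge0).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:upper}}

Draw $r\in(0,1)$ with density $\ln(1/r)$, and independently draw $\sigma$
uniformly from $[0,1)$. For integers $j$ put
\[
s_j=r^{\,j-\sigma},\qquad \ell_j=s_{j+1}\,e^{1-r},\qquad L_j=Q(\ell_j).
\]
\emph{Band $j$} is the set $\{x\ge0\mid s_{j+1}<S(x)\le s_j\}$. Bands with $j<0$
are empty, and later bands consist of larger numbers. The reference budgets
$L_j$ are nondecreasing in $j$.

Let $P_a$ be the price functions of $M=(f,p)$. Define a price list by
\[
x_a=\min\Big(\{P_a(b_{\min})\}\cup
\{P_a(L_j)\mid j\ge0,\ P_a(L_j)\text{ lies in band }j\}\Big).
\]
The minimum exists because the bands are ordered. Each type $(v,B)$ can afford
$f(v,b_{\min})$ and gets nonnegative utility from it. So $x$ defines an IC
mechanism $M'$. If $B$ lies in band $j$, we break ties in favor of $f(v,L_j)$.
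All remaining ties are broken in a fixed order.

\begin{clm}\label{clm:band}
If $B$ and $p(v,L_j)$ both lie in band $j$ and $p(v,L_j)\le B$, then
$M'(v,B)=M(v,L_j)$.
\end{clm}

\begin{proof}
Suppose $x_{a'}\le B$. Then $x_{a'}$ does not lie in a band later than $j$. It
therefore equals $P_{a'}(b_{\min})$, or $P_{a'}(L_i)$ for some $i\le j$. In both
cases $x_{a'}\ge P_{a'}(L_j)$.

For $a=f(v,L_j)$ the construction gives $x_a\le P_a(L_j)=p(v,L_j)\le B$, so
$x_a=P_a(L_j)$. By Lemma~\ref{lem:prices}, $a$ is a best affordable outcome. The
tie-breaking rule selects it.\qed
\end{proof}

The function $\zeta(r)=e^{r-1}/r$ is a decreasing bijection from $(0,1]$ onto
$[1,\infty)$. The constant $1/e$ comes from the following identity.

\begin{clm}\label{clm:identity}
For every $z\ge1$,
$\ \int_0^1(z-e^{r-1})\,\one[z\le\zeta(r)]\,dr=1/e$.
\end{clm}

\begin{proof}
Write $z=\zeta(\rho)$. The integral runs over $(0,\rho]$ and equals
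$z\rho-e^{\rho-1}+e^{-1}$. The first two terms cancel.\qed
\end{proof}

Fix $v$ and $h$. For $0<\ell<1$ put
\[
\varphi(\ell)=h(M(v,Q(\ell))),\qquad \alpha(\ell)=S(p(v,Q(\ell))).
\]
Budget feasibility gives $\alpha(\ell)\ge S(Q(\ell))\ge\ell$.

Fix $r$ and $\sigma$, and suppose that $\ell_j<1$ and
$s_{j+1}<\alpha(\ell_j)\le s_j$. Claim~\ref{clm:band} applies whenever
$B\ge p(v,L_j)$ and $S(B)>s_{j+1}$. By (\ref{eq:super}), this event has
probability at least $\alpha(\ell_j)-s_{j+1}$. It places $B$ in band $j$, so
these events are disjoint for different $j$. As $h\ge0$,
\begin{equation}\label{eq:sum}
\E_B\,h(M'(v,B))\ \ge\sum_{j:\ \ell_j<1}\varphi(\ell_j)\,
(\alpha(\ell_j)-s_{j+1})\,\one[s_{j+1}<\alpha(\ell_j)\le s_j].
\end{equation}
Here $s_{j+1}=\ell_je^{r-1}$ and $s_j=\ell_j\zeta(r)$. In particular, the
inequality $s_{j+1}<\alpha(\ell_j)$ always holds.

For fixed $r$, the numbers $\ln\ell_j$ form a uniformly shifted grid with spacing
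$\ln(1/r)$. So for every nonnegative function $\psi$,
\[
\E_\sigma\sum_j\psi(\ell_j)=\frac1{\ln(1/r)}\int_0^\infty\psi(\ell)\,
\frac{d\ell}{\ell}.
\]
The factor in front cancels the density of $r$. Averaging (\ref{eq:sum}) and
using Claim~\ref{clm:identity} with $z=\alpha(\ell)/\ell$, we get
\begin{align*}
\E\,h(M'(v,B))
&\ge\int_0^1\varphi(\ell)\int_0^1
\Big(\frac{\alpha(\ell)}{\ell}-e^{r-1}\Big)\,
\one\Big[\frac{\alpha(\ell)}{\ell}\le\zeta(r)\Big]\,dr\,d\ell\\
&=\frac1e\int_0^1\varphi(\ell)\,d\ell
=\frac1e\,\E\,h(M(v,B)).
\end{align*}
For the last statement of the theorem, apply Proposition~\ref{prop:mu} and let
$h$ be the indicator of an outcome.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Both lower bounds of $e$ rest on the next lemma. In its applications, $\pi_q$ is
the probability of budget level $q$, and $w_{ij}$ is the weight of a trade that
is affordable from level $i$ but intended for level $j$.

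\begin{lemma}\label{lem:weights}
For every $\epsilon>0$ there are an integer $k$, positive numbers
$\pi_1,\dots,\pi_k$, and weights $w_{ij}\ge0$ for $1\le i\le j\le k$, such that
$\sum_{i\le j}w_{ij}\pi_j=1$ and
\[
\val(L):=\sum_{i\le j}w_{ij}\sum_{q=i}^k\pi_q\,\one[L(i)=L(q)=j]
\ \le\ \frac1e+\epsilon
\]
for every nondecreasing $L:\{1,\dots,k\}\to\{0,\dots,k\}$. The sum of the
$\pi_q$ can be prescribed to be any positive number.
\end{lemma}

We start with a continuous version. Let $\mu$ be the measure on $[1,\infty)$
that consists of a unit atom at $1$ and the image under $\zeta$ of the measure
$e^{1-r}dr$ on $(0,1)$. Its total mass is $1+(e-1)=e$.

\begin{clm}\label{clm:dual}
For all $0<x<y$, $\ \int_{(x,y]}(z-x)\,d\mu(z)\le\ln(y/x)$.
\end{clm}

\begin{proof}
If $y<1$ the integral is zero. Otherwise write $y=\zeta(\rho)$, so that
$\ln y=\rho-1-\ln\rho$. Note that $\zeta(r)e^{1-r}=1/r$.

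{\bf Case 1.} If $x<1$, the integral is
\[
1-x+\int_\rho^1\Big(\frac1r-xe^{1-r}\Big)dr=1-\ln\rho-xe^{1-\rho}.
\]
Put $s=xe^{1-\rho}$. Then $\ln(y/x)$ exceeds the integral by $s-1-\ln s\ge0$.

{\bf Case 2.} If $x\ge1$, write $x=\zeta(\rho')$. Since $xe^{1-r}\ge1$, the
integral is
\[
\int_\rho^{\rho'}\Big(\frac1r-xe^{1-r}\Big)dr
\le\int_\rho^{\rho'}\Big(\frac1r-1\Big)dr=\ln(y/x).
\]
\qed
\end{proof}

\noindent{\bf Proof of Lemma~\ref{lem:weights}: }
Choose $Z>1$ and integers $k>D\ge1$. Put $\eta=(\ln Z)/D$ and $z_d=e^{\eta d}$
for all integers $d$. Let $m_d=\mu((z_{d-1},z_d])$ for $0\le d\le D$, and
$m_d=0$ otherwise. Let $\kappa=Z\max_{1\le d\le D}m_d$. Since $\mu$ has no atoms
in $(1,Z]$, we have $\kappa\to0$ as $D\to\infty$ with $Z$ fixed. Before
normalization, set
\[
\pi_q=z_{-q}-z_{-q-1},\qquad w_{ij}=m_{j-i}\,z_j .
\]
Then $w_{ij}\pi_j=m_{j-i}(1-e^{-\eta})$. Keeping only the terms with $j>D$ gives
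\begin{equation}\label{eq:total}
\sum_{i\le j}w_{ij}\pi_j\ \ge\ (k-D)(1-e^{-\eta})\,\mu([1,Z]).
\end{equation}

Let $L$ be nondecreasing, so that its level sets are intervals. Consider a level
set $\{i_1,\dots,i_2\}$, of size $n$, on which $L=j\ge1$. Put $x=z_{j-i_2-1}$ and
$y=z_{j-i_1}$, so that $\ln(y/x)=n\eta$. Its contribution to $\val(L)$ is
\[
\sum_{i=i_1}^{i_2}m_{j-i}\,z_j\,(z_{-i}-z_{-i_2-1})
=\sum_{d=j-i_2}^{j-i_1}m_d\,(z_d-x).
\]
Each term on the right is at most $\int_{(z_{d-1},z_d]}(z-x)\,d\mu(z)+\eta\kappa$.
For $1\le d\le D$ this holds because $z_d-z_{d-1}\le\eta Z$. For $d=0$ all the
mass is at $z_0=1$, and for other $d$ the term is zero. These intervals
partition $(x,y]$, so by Claim~\ref{clm:dual} the contribution is at most
$n\eta(1+\kappa)$.

Summing over level sets gives $\val(L)\le k\eta(1+\kappa)$. With
(\ref{eq:total}),
\[
\frac{\val(L)}{\sum_{i\le j}w_{ij}\pi_j}\ \le\
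\frac{k}{k-D}\cdot\frac{\eta}{1-e^{-\eta}}\cdot\frac{1+\kappa}{\mu([1,Z])}.
\]
Taking $Z$, then $D$, then $k$ large makes this at most $1/e+\epsilon$. The ratio
is unchanged if $\pi$ or $w$ is multiplied by a positive constant, which gives
both normalizations.\qed

\paragraph{The instance.}
Take $\epsilon$ with $1/e+2\epsilon<\lambda$, and apply Lemma~\ref{lem:weights}
with $\sum_q\pi_q=1$. Choose an integer $T\ge1$ with $\max w_{ij}/T\le\epsilon$.
The budget is $b_q=2\cdot4^{qT}$ with probability $\pi_q$.

The outcomes are the triples $a=(i,j,t)$ with $1\le i\le j\le k$ and
$1\le t\le T$. We call $j$ the \emph{rank} of $a$, and
$\bar p(a)=4^{(i-1)T+t}$ its \emph{nominal price}. Note that
$\bar p(a)+1\le b_i$. For each $a=(i,j,t)$ there is one valuation,
\[
v_a(a')=
\begin{cases}
\bar p(a)+1 & \text{if } a'=a,\\
\bar p(a') & \text{if } a'\ne a \text{ has rank at most } j,\\
3b_k & \text{if } a' \text{ has rank greater than } j.
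\end{cases}
\]
At budget $b_q$, let $f$ choose a best outcome at the nominal prices among the
outcomes of rank at most $q$. By Lemma~\ref{lem:prices} this is a downward IC
mechanism. For $a=(i,j,t)$ we have $f(v_a,b_j)=a$. So $f$ is onto, and by
Lemma~\ref{lem:graph} its graph has no negative cycle.

For a social choice function $g$ define
\[
W(g)=\frac1T\sum_{a=(i,j,t)}w_{ij}\Pr[g(v_a,B)=a].
\]
Then $W(f)\ge\sum_{i\le j}w_{ij}\pi_j=1$.

\begin{clm}\label{clm:W}
Every implementable $g$ satisfies $W(g)\le1/e+2\epsilon$.
\end{clm}

\begin{proof}
Let $x$ be a price list implementing $g$. Let $L(q)$ be the largest rank of an
outcome with price at most $b_q$. This function is nondecreasing. Call a pair
$(a,q)$ a \emph{hit} if $g(v_a,b_q)=a$.

Consider a hit with $a=(i,j,t)$. Since $a$ is affordable, $L(q)\ge j$. An
affordable outcome of higher rank would give utility at least $2b_k>v_a(a)$, so
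$L(q)=j$. By IR, $x_a\le\bar p(a)+1\le b_i$, so $L(i)\ge j$. If $i\le q$, it
follows that $L(i)=L(q)=j$. Hence the hits with $i\le q$ contribute at most
$\val(L)$ to $W(g)$.

For each $q$ there is at most one hit with $i>q$. Suppose that $(a,q)$ and
$(a',q)$ were two such hits. Both outcomes have rank $L(q)$, so they differ in
$(i,t)$, and we may assume $\bar p(a')\ge4\bar p(a)$. Also
$\bar p(a')\ge4^{qT+1}=2b_q$ and $x_{a'}\le b_q$. Therefore
\[
v_a(a')-x_{a'}\ \ge\ \bar p(a')/2\ \ge\ 2\bar p(a)\ >\ \bar p(a)+1
\ \ge\ v_a(a)-x_a ,
\]
and type $(v_a,b_q)$ would not choose $a$. So the hits with $i>q$ contribute at
most $\max w_{ij}/T\le\epsilon$.\qed
\end{proof}

If $f$ were $\lambda$-implementable, the lottery would satisfy
$\E\,W(g)\ge\lambda W(f)\ge\lambda$. This contradicts Claim~\ref{clm:W}.\qed

\subsection{Proof of Theorem~\ref{thm:profit}}

Part 1 follows from the next claim, since no realization of the lottery earns
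more than $\OPT$.

\begin{clm}\label{clm:cost}
In a selling instance, let $(f,p)$ be downward IC. There is a lottery over IC
mechanisms that never sell below cost whose expected profit is at least
$\frac1e\,\E\,(p(v,B)-c(f(v,B)))_+$.
\end{clm}

\begin{proof}
Put $\widetilde P_o=0$. For $a\ne o$ put $\widetilde P_a(B)=\max\{P_a(B),c(a)\}$
if $c(a)\le B$, and $\widetilde P_a(B)=\infty$ otherwise. These functions have
property 1 of Lemma~\ref{lem:prices}, so they define a downward IC mechanism
$\widetilde M$ that never sells below cost.

If $p(v,B)\ge c(f(v,B))$, then $f(v,B)$ keeps its price and remains a best
choice: no non-null price has fallen, and $o$ gives utility zero. Let
$\widetilde M$ select $f(v,B)$ in this case. Its profit is then at least
$(p-c(f))_+$ at every type.

Apply Theorem~\ref{thm:upper} to $\widetilde M$ with $h(a,x)=(x-c(a))_+$. Each
price constructed in that proof is a value of a price function of
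$\widetilde M$, and so is at least the cost. Thus $h$ equals the profit. As $v$
and $B$ are independent, we may average over $v$.\qed
\end{proof}

\paragraph{The instance for part 2.}
Fix $\epsilon>0$ and apply Lemma~\ref{lem:weights} with $\sum_q\pi_q=1/2$. Since
$F$ is atomless, there are $0<b_1<\dots<b_k<b_{k+1}=\infty$ with
$\Pr[b_q\le B<b_{q+1}]=\pi_q$. Call $[b_q,b_{q+1})$ \emph{level $q$}, and call
$[0,b_1)$ level $0$. Put $\bar w=\sum_{i\le j}w_{ij}$. Choose an integer $T\ge2$
and a number $\tau\in(0,b_1)$ such that
\[
\bar w/T\le\epsilon,\qquad
\bar w\cdot\max_{i\le k}\Pr[b_i-\tau<B<b_i]\le\epsilon .
\]
Let $\xi_t=\tau T^{-t}$ for $t=1,\dots,T$. The intervals $(\xi_t/T,\xi_t]$ are
disjoint.

The non-null outcomes, or \emph{goods}, are again the triples $a=(i,j,t)$, with
rank $j$. The cost of $a$ is $c(a)=b_i-\xi_t$. Let $N(a)$ consist of $a$ and all
goods of rank greater than $j$. Define
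\[
v_a(a')=
\begin{cases}
c(a')+\xi_t & \text{if } a'\in N(a),\\
0 & \text{otherwise.}
\end{cases}
\]
In particular $v_a(a)=b_i$. The valuation $v_a$ has probability
$w_{ij}/(CT\xi_t)$, where $C$ normalizes.

Offer $o$ for free, and offer $(i,j,t)$ at price $b_i$ to budgets of at least
$b_j$. Let $v_a$ break ties in favor of $a$, and otherwise in a fixed order. This
mechanism is downward IC and never sells below cost. At level $j$, the valuation
$v_{(i,j,t)}$ buys $(i,j,t)$ and yields profit $\xi_t$. So the expected profit is
at least $\sum_{i\le j}w_{ij}\pi_j/C=1/C$. The social choice function is onto
and depends on $B$ only through its level. Hence every $\beta(a)$ is attained,
and by Lemma~\ref{lem:graph} there is no negative cycle.

\begin{clm}\label{clm:opt}
In this instance, $\OPT\le(1/e+4\epsilon)/C$.
\end{clm}

\begin{proof}
Take an IC mechanism with price list $x$, and call $x_a-c(a)$ the \emph{margin}
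of $a$. Let $L_t(q)$ be the largest rank of a good with price at most $b_q$ and
margin at most $\xi_t$, or $0$ if there is none. Each $L_t$ is nondecreasing.
Let $y(B,j)$ be the least margin of a good with price at most $B$ and rank
greater than $j$, or $\infty$ if there is none.

Consider a type $(v_a,B)$ with $a=(i,j,t)$. Her utility for a good in $N(a)$ is
$\xi_t$ minus its margin, and she pays nothing for any other outcome. By IR she
yields profit at most $\xi_t$. Suppose that she yields more than $\xi_t/T$. Then
she buys an affordable good of least margin in $N(a)$, so $y(B,j)>\xi_t/T$. If
moreover $y(B,j)>\xi_t$, she buys $a$ itself, and
\begin{equation}\label{eq:own}
b_i-\tau<c(a)<x_a\le\min\{b_i,B\}.
\end{equation}
This leaves three cases.

{\bf Case 1.} $y(B,j)\in(\xi_t/T,\xi_t]$. For given $B$ and $j$, this holds for
at most one $t$.

{\bf Case 2.} $y(B,j)>\xi_t$ and $B<b_i$. By (\ref{eq:own}), $b_i-\tau<B<b_i$.

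{\bf Case 3.} $y(B,j)>\xi_t$ and $B$ lies in a level $q\ge i$. By (\ref{eq:own}),
the good $a$ shows that $L_t(i)\ge j$. Since $y(B,j)>\xi_t$, we have
$L_t(q)\le j$. Hence $L_t(i)=L_t(q)=j$.

The probability of $v_a$ times $\xi_t$ is $w_{ij}/(CT)$. So the types that yield
at most $\xi_t/T$ contribute at most $\bar w/(CT)\le\epsilon/C$ to the expected
profit. Case 1 also contributes at most $\bar w/(CT)$. Case 2 contributes at most
$\epsilon/C$, by the choice of $\tau$. Case 3 contributes at most
$\frac1{CT}\sum_t\val(L_t)\le(1/e+\epsilon)/C$.\qed
\end{proof}

Taking $\epsilon$ small enough proves part 2.\qed

\subsection{Proof of Theorem~\ref{thm:rev}}

Draw $u$ uniformly from $(0,1)$. Call $\ell\in(0,1]$ \emph{admissible for $a$} if
$u\,S(P_a(Q(\ell)))\le\ell$, and put
\[
x_a=\inf\{P_a(Q(\ell))\mid \ell\text{ is admissible for }a\}.
\]
This is monotone, and hence measurable, in $u$. As $\ell=1$ is always admissible,
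$x_a\le P_a(b_{\min})$. So $x$ defines an IC mechanism $(f',p')$, as before. We
break ties toward higher prices.

Fix $v$ and $t>0$, and let $y=S(t)$. If $y=0$ there is nothing to prove.
Otherwise let
\[
X=\{s\in(0,1)\mid p(v,Q(sy))\ge t\},
\]
and let $m$ be the Lebesgue measure of $X$. By budget feasibility and
(\ref{eq:quant}), $p(v,Q(\ell))\ge t$ implies $\ell\le y$ for $\ell\in(0,1)$. So
$\Pr[p(v,B)\ge t]=ym$, and we may assume $m>0$. For $s\in X$ put
$\alpha(s)=S(p(v,Q(sy)))/y$, which lies in $[s,1]$. Finally, put
$H(u)=\Pr_B[p'(v,B)\ge t]/y$.

\begin{clm}\label{clm:rect}
If $s\in X$ and $s\le u\le s/\alpha(s)$, then $H(u)\ge\alpha(s)$.
\end{clm}

\begin{proof}
Let $\ell=sy$ and $a=f(v,Q(\ell))$. Then $\ell$ is admissible for $a$, so
$x_a\le P_a(Q(\ell))$.

Consider any $a'$ with $x_{a'}<t$. An admissible $\ell'$ with
$P_{a'}(Q(\ell'))<t$ satisfies $\ell'\ge uy\ge\ell$, and so
$P_{a'}(Q(\ell'))\ge P_{a'}(Q(\ell))$. Thus $x_{a'}\ge P_{a'}(Q(\ell))$. Since
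$P_a(Q(\ell))\ge t$, this shows that $x_a\ge t$. By Lemma~\ref{lem:prices}, it
also shows that $v$ weakly prefers $a$ to every outcome priced below $t$. So
every budget $B\ge P_a(Q(\ell))$ pays at least $t$. These budgets have
probability $y\,\alpha(s)$.\qed
\end{proof}

Let $R(s)$ be the measure of $X\cap(0,s]$, and let
$D=\int_{(0,1)\setminus X}H(u)\,du$. For $s\in X$, the interval
$[s,s/\alpha(s)]\subseteq(0,1]$ has length at least $R(s)/\alpha(s)-R(s)$. It
meets $X$ in measure at most $m-R(s)$. So its part outside $X$ has measure at
least $R(s)/\alpha(s)-m$, and Claim~\ref{clm:rect} gives
$D\ge R(s)-m\,\alpha(s)$. Using the claim again with $u=s$,
\[
\int_XH(s)\,ds\ \ge\ \int_X\alpha(s)\,ds\ \ge\ \int_X\frac{R(s)-D}{m}\,ds
=\frac m2-D .
\]
Therefore $\Pr[p'(v,B)\ge t]=y\int_0^1H(u)\,du\ge ym/2$. Integrating over $t$
and averaging over $v$ gives the statement about revenue.\qed

\subsection{Proof of Corollary~\ref{cor:many}}

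We combine Claim~\ref{clm:cost} with the standard threshold argument for prophet
inequalities (Samuel-Cahn, 1984; Feldman et al., 2015). In the given auction,
let $p_i$ be the payment of bidder $i$. For each item $a$ put
\[
\Phi_{ia}(c)=\E\big[(p_i-c)_+\,\one[i\text{ receives }a]\big].
\]
By continuity there is $c_a\ge0$ with $\sum_i\Phi_{ia}(c_a)=e\,c_a$. Each item is
sold at most once, and a bidder who receives nothing pays nothing. So the
auction earns at most $(e+1)\sum_ac_a$.

Fix a bidder $i$ and a set $R$ of items. Give each $a\in R$ the cost $c_a$, and
give the other items a cost exceeding every budget. Fixing the types of the
other bidders leaves a downward IC mechanism for $i$. Apply Claim~\ref{clm:cost}
to it, and choose the best types for the others and the best realization of the
lottery. This gives a price list that sells only items in $R$ and has expected
profit at least $\frac1e\sum_{a\in R}\Phi_{ia}(c_a)$.

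Visit the bidders in a fixed order, and offer each the list for the set of items
still unsold. This set does not depend on her report and is independent of her
type. In particular, the auction is IC. Its revenue is the sum of the costs of
the items sold and of the profits. An item that is never sold is available to
every bidder, so the expected revenue is at least
\[
\sum_ac_a\Pr[a\text{ is sold}]
+\frac1e\sum_a\Pr[a\text{ is never sold}]\sum_i\Phi_{ia}(c_a)=\sum_ac_a .
\]
\qed

\end{document}
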